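# The Single Model Logic of Nondeterministic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers defined three counterfactual logics for acyclic nondeterministic structural causal models, which evaluate formulas at a world, at a context, and at a whole model. He axiomatized the first two and left the third for future work. I give a sound and complete axiomatization of the third for every finite signature, and recover the other two logics from the case of a single context. Although the language cannot mention contexts, the third logic depends on how many there are. With $n$ endogenous variables, each having at least two values, exactly $2^{n-1}$ different logics arise. The weakest of them is obtained by replacing reversibility and recursiveness with one new axiom. For the others I give an explicit counting axiom, and I show that the strongest and the weakest are the only ones whose axioms can be limited to a number of interventions independent of the ranges. I also axiomatize the deterministic case, and characterize the possible supports of interventional distributions under a hidden confounder of any given size.

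## 1. Introduction

A Nondeterministic Structural Causal Model (NSCM) describes each endogenous variable by an equation that lists the values it can take, given the values of its parents. Beckers (2025) proposed these models as a foundation for counterfactuals and interpreted the language of Halpern (2000) over them in three ways. The *single world* logic **swc** holds fixed the actual values of all variables. The *single context* logic **scc** holds fixed only the values of the exogenous variables. The *single model* logic **smc** holds fixed nothing but the equations. His main result (Theorem 6) axiomatizes **swc** and **scc**, and he names **smc** as a topic for further study.

The missing logic is that of an agent who does not know the context. Suppose that a physician always prescribes the one of two drugs that suits the patient, on grounds that we cannot observe, and that the other drug would cause an adverse reaction. We see both drugs prescribed and never see a reaction. Yet if we impose either drug, a reaction may occur. No single context accounts for these facts, however nondeterministic its equations. They violate the axiom of reversibility, on which Beckers's completeness proof relies. To axiomatize **smc** is therefore to say which patterns of possible outcomes survive hidden confounding.

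I do this for every finite signature. The main step is an exact formula for the least number of contexts needed to produce a given pattern. Beckers's theorem describes the patterns for which this number is one. With $n$ endogenous variables it can be anything up to $2^{n-1}$, and it is never larger.

After recalling the models (Sec. 2) and the language (Sec. 3), I put the three semantics in a common form (Sec. 4). I then give the axiomatization, determine how it depends on the number of contexts, and relate it to earlier work (Sec. 5). A consequence for probabilistic models follows (Sec. 6). Proofs are collected in the Appendix.

## 2. Nondeterministic Structural Causal Models

The definitions in this section and the next are those of Beckers (2025).

**Definition 1.** A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R)$ consists of a set $\mathcal U$ of exogenous variables, a set $\mathcal V$ of endogenous variables, and a nonempty range $\mathcal R(X)$ for each variable $X$. A *context* is an assignment $u\in\mathcal R(\mathcal U)$, and a *state* is an assignment $v\in\mathcal R(\mathcal V)$.

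All sets of variables and all ranges are finite. Throughout,
$$n=|\mathcal V|\ge 1,\qquad k=|\mathcal R(\mathcal U)|,$$
so that $k=1$ if there are no exogenous variables. The restriction of an assignment $p$ to a set of variables $B$ is written $p_B$.

**Definition 2.** An *NSCM* $M$ over $\mathcal S$ consists of an acyclic directed graph on $\mathcal U\cup\mathcal V$ and, for each $X\in\mathcal V$, a function $f_X$ that maps each assignment $pa_X$ to the parents of $X$ to a nonempty subset of $\mathcal R(X)$. The model is *deterministic* (a *DSCM*) if all these subsets are singletons. A pair $(u,v)$ is a *solution* if $v_X\in f_X(pa_X)$ for every $X\in\mathcal V$, where $pa_X$ is read off from $(u,v)$.

Acyclicity and *totality* (nonemptiness of the sets $f_X(pa_X)$) are Beckers's standing assumptions, and I have built them into the definition.

An *order* is an enumeration $\sigma=(X_1,\dots,X_n)$ of $\mathcal V$. Given an order, I write $\mathcal V_j=\{X_1,\dots,X_j\}$. A model *respects* $\sigma$ if each endogenous parent comes before its child. Every model respects some order.

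## 3. The Causal Language

A *basic formula* $\varphi$ is a Boolean combination of atoms $X=x$ with $X\in\mathcal V$ and $x\in\mathcal R(X)$. It is evaluated at a state. The language $\mathcal L(\mathcal S)$ consists of the Boolean combinations of formulas $[\vec X\gets\vec x]\varphi$, where $\varphi$ is basic and the *intervention* $\vec X\gets\vec x$ is an assignment to a possibly empty subset of $\mathcal V$. As usual, $\langle\vec X\gets\vec x\rangle\varphi$ stands for $\neg[\vec X\gets\vec x]\neg\varphi$, and $\vec Z=\vec z$ for a conjunction of atoms. Exogenous variables do not occur in the language.

The intervened model $M_{\vec X\gets\vec x}$ replaces the equations for $\vec X$ by the constants $\vec x$. For a solution $(u,v)$, the *actualized refinement* $M^{(u,v)}$ replaces $f_X(pa_X)$ by $\{v_X\}$ at the parent values occurring in $(u,v)$, and changes nothing else. The three semantics are as follows.

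- **swc**: for a solution $(u,v)$, $(M,u,v)\models[\vec X\gets\vec x]\varphi$ iff $v'\models\varphi$ for every solution $(u,v')$ of $(M^{(u,v)})_{\vec X\gets\vec x}$.
- **scc**: $(M,u)\models[\vec X\gets\vec x]\varphi$ iff this formula holds at every solution of $M$ with context $u$.
- **smc**: $M\models[\vec X\gets\vec x]\varphi$ iff this formula holds at every solution of $M$.

In each case the outer Boolean connectives are classical.

## 4. Comparison of the Three Semantics

Two of the three semantics can be stated without refinements.

**Theorem 3** (Beckers, 2025, Theorem 5). *$M\models[\vec X\gets\vec x]\varphi$ iff $v\models\varphi$ for every solution $(u,v)$ of $M_{\vec X\gets\vec x}$. Likewise, $(M,u)\models[\vec X\gets\vec x]\varphi$ iff $v\models\varphi$ for every such solution with context $u$.*

In all three logics, then, truth depends only on which states are possible under which interventions. I record this information in a table.

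**Definition 4.** A *table* is a set $T$ of pairs $(v,B)$, where $v$ is a state and $B\subseteq\mathcal V$. Put $T\models[B\gets b]\varphi$ iff $v\models\varphi$ whenever $(v,B)\in T$ and $v_B=b$, and extend this classically to $\mathcal L(\mathcal S)$. A pair $(v,B)\in T$ is *minimal* if $(v,B-\{Y\})\notin T$ for every $Y\in B$.

Thus $(v,B)\in T$ says that $v$ is possible when $B$ is set to $v_B$. For an assignment $p$ to $\vec Z$ and a set $B\subseteq\vec Z$, abbreviate
$$\mathrm{Pos}(p,B):=\langle B\gets p_B\rangle(\vec Z=p).$$

Given a model $M$, let $\mathrm{viol}_u(v)$ be the set of variables whose equations fail at $(u,v)$. The *table of $M$* is
$$T_M=\{(v,B):\mathrm{viol}_u(v)\subseteq B\text{ for some context }u\}.$$
By Theorem 3, $M$ and $T_M$ satisfy the same formulas. The **scc** semantics uses the same table with $u$ held fixed, and the **swc** semantics also replaces $M$ by $M^{(u,v)}$. In those two logics each state belongs to just one minimal pair. In **smc** it can belong to many.

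**Example 1.** Let $U$ be the patient's type, $X$ the drug, and $Y$ the reaction, all binary. The equations are $X=U$, and $Y=1$ iff $X\ne U$. Then
$$M\models\langle X\gets0\rangle(Y=1)\ \wedge\ \langle Y\gets1\rangle(X=0)\ \wedge\ [\,](Y=0).$$
The state $(X=0,Y=1)$ forms a minimal pair both with $\{X\}$ and with $\{Y\}$.

## 5. Axiomatization and Related Work

Let $AX_0$ consist of the following axioms and rule, which keep the labels they have in Beckers (2025).

- **D0.** Propositional tautologies.
- **D1.** $[\vec Y\gets\vec y](X=x\Rightarrow X\ne x')$ for $x\ne x'$. (functionality)
- **D2.** $[\vec Y\gets\vec y]\bigvee_{x\in\mathcal R(X)}X=x$. (definiteness)
- **D3(a).** $\langle\vec X\gets\vec x\rangle(W=w\wedge\varphi)\Rightarrow\langle\vec X\gets\vec x,W\gets w\rangle\varphi$ for $W\notin\vec X$. (weak composition)
- **D4.** $[\vec X\gets\vec x](\vec X=\vec x)$. (effectiveness)
- **D7.** $([\vec X\gets\vec x]\varphi\wedge[\vec X\gets\vec x](\varphi\Rightarrow\psi))\Rightarrow[\vec X\gets\vec x]\psi$. (distribution)
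- **D8.** $[\vec X\gets\vec x]\varphi$ for each tautology $\varphi$. (generalization)
- **D10(a).** $\langle\vec X\gets\vec x\rangle\mathit{true}$. (at least one outcome)
- **MP.** Modus ponens.

Beckers's system $AX^{scc}_{non}$ has three further axioms. Strong composition, D3(b), is D3(a) with boxes in place of diamonds. Reversibility, D5, says of a table that if it contains $(v,B\cup\{Y\})$ and $(v,B\cup\{W\})$ for distinct $Y,W\notin B$, then it contains $(v,B)$. Recursiveness, D6, forbids cycles of the relation $\rightsquigarrow$. Here $Y\rightsquigarrow Z$, for distinct $Y$ and $Z$, is the disjunction of all formulas
$$\langle\vec X\gets\vec x,Y\gets y\rangle(Z=z)\wedge[\vec X\gets\vec x,Y\gets y'](Z\ne z).$$
His Theorem 6 states that this system is sound and complete for **scc**, and that it becomes so for **swc** on adding D10(c), which is $\langle\,\rangle\varphi\Rightarrow[\,]\varphi$.

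By Example 1, D5 is unsound for **smc**. Simply removing it leaves an incomplete system.

**Example 2.** Take three binary variables. Without intervention the possible states are $000$ and $111$. Under any nonempty intervention, every state that agrees with it is possible. This table satisfies $AX_0$. It satisfies D3(b) and D6 vacuously, since a variable that is not intervened on can always take either value. But no model has this table. Intervening on the last variable in an order respected by the model could not make the other two disagree.

We must therefore consider the influence of a variable on a *set* of variables. For $W\notin\vec Z$, let $\vec Z\lhd W$ be the conjunction of the following formulas, taken over all interventions $\vec X\gets\vec x$ with $W\notin\vec X$, all values $w$ and $\vec z$, and all states $v$:
$$\langle\vec X\gets\vec x\rangle(\vec Z=\vec z)\ \Rightarrow\ \langle\vec X\gets\vec x,W\gets w\rangle(\vec Z=\vec z),\tag{P1}$$
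$$\langle\vec X\gets\vec x,W\gets w\rangle(\mathcal V=v)\ \Rightarrow\ \langle\vec X\gets\vec x\rangle\big(\mathcal V=v\ \vee\ (\vec Z=v_{\vec Z}\wedge W\ne w)\big).\tag{P2}$$
The formula says that $\vec Z$ behaves as if it were settled before $W$. By (P1), setting $W$ removes no possibility for $\vec Z$. By (P2), setting $W$ creates a new possibility only by overriding another value that $W$ could have taken together with the same values of $\vec Z$. The first new axiom says that every set of variables has a member that can come last.

- **D6$^*$.** $\displaystyle\bigvee_{W\in\vec Z}\big((\vec Z-\{W\})\lhd W\big)$ for each nonempty $\vec Z\subseteq\mathcal V$. (joint recursiveness)

For an order $\sigma$, let $\mathrm{Rec}_\sigma$ be $\bigwedge_{j=0}^{n-1}(\mathcal V_j\lhd X_{j+1})$. A table is *$\sigma$-coherent* if it satisfies D3(a), D10(a) and $\mathrm{Rec}_\sigma$.

Joint recursiveness will suffice when there are enough contexts. To cover every signature, I count the contexts that a table requires.

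**Definition 5.** Fix a table $T$ and an order $\sigma$. A *node* of level $j$, for $0\le j\le n$, is a pair $(p,B)$ with $p\in\mathcal R(\mathcal V_j)$ and $B\subseteq\mathcal V_j$. It is *live* if $T\models\mathrm{Pos}(p,B)$. For $j<n$, write $W=X_{j+1}$ and $B^+=B\cup\{W\}$, and let $pw$ be the extension of $p$ by $W=w$. The *children* of the node are $(pw,B)$ and $(pw,B^+)$ for $w\in\mathcal R(W)$. Put
$$D(p,B)=\{w:(pw,B)\text{ is live}\}.$$

The nodes form a tree. Its root is $(\varepsilon,\emptyset)$, where $\varepsilon$ is the empty assignment, and its live leaves are the members of $T$.

**Definition 6.** The *rank* of a leaf is $1$ if it is a minimal pair of $T$, and $0$ otherwise. For any other node $(p,B)$, let $a_w$ and $b_w$ be the ranks of $(pw,B)$ and $(pw,B^+)$, and let $D=D(p,B)$. The rank of $(p,B)$ is
$$\max\left\{\ \max_{w\in\mathcal R(W)}(a_w+b_w),\ \ \left\lceil\frac{\sum_{w\in D}b_w}{|D|-1}\right\rceil\ \right\},\tag{1}$$
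where the second term is omitted if $|D|\le1$. The *deterministic rank* is defined by the same recursion with $\sum_w a_w$ as a third term. The two ranks of the root are written $\rho_\sigma(T)$ and $\rho^{det}_\sigma(T)$.

The rank of $(p,B)$ is a lower bound on the number of contexts in which $p$ violates exactly the equations in $B$. The first term of (1) reflects that a context cannot both allow and forbid $w$. The second reflects totality, since a context cannot forbid every value in $D$. The deterministic term reflects that a context allows only one value.

Rank is expressible in $\mathcal L(\mathcal S)$. Let $\mathrm{Rk}^0_\sigma(p,B)$ be a tautology. At a leaf, let
$$\mathrm{Rk}^1_\sigma(v,B):=\mathrm{Pos}(v,B)\wedge\bigwedge_{Y\in B}\neg\mathrm{Pos}(v,B-\{Y\}),$$
and let $\mathrm{Rk}^m_\sigma(v,B)$ be a contradiction for $m\ge2$. At any other node, and for $m\ge1$, let $\mathrm{Rk}^m_\sigma(p,B)$ be the disjunction of all formulas of the following two kinds, with nonnegative integer superscripts:

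1. $\mathrm{Rk}^a_\sigma(pw,B)\wedge\mathrm{Rk}^b_\sigma(pw,B^+)$, where $w\in\mathcal R(W)$ and $a+b=m$;
2. $\bigwedge_{w\in D}\big(\mathrm{Pos}(pw,B)\wedge\mathrm{Rk}^{m_w}_\sigma(pw,B^+)\big)\wedge\bigwedge_{w\notin D}\neg\mathrm{Pos}(pw,B)$, where $D\subseteq\mathcal R(W)$, $|D|\ge2$, and $\sum_{w\in D}m_w=(m-1)(|D|-1)+1$.

By induction from the leaves, a table satisfies $\mathrm{Rk}^m_\sigma(p,B)$ iff the rank of $(p,B)$ is at least $m$. For the deterministic rank, add at each step the disjuncts $\bigwedge_w\mathrm{Rk}^{m_w}_\sigma(pw,B)$ with $\sum_w m_w=m$. The second new axiom is a disjunction over all orders.

- **D6$^k$.** $\displaystyle\bigvee_\sigma\big(\mathrm{Rec}_\sigma\wedge\neg\mathrm{Rk}^{k+1}_\sigma(\varepsilon,\emptyset)\big)$. (recursiveness with $k$ contexts)

Let $AX^*$ be $AX_0$ plus D6$^*$, and let $AX^k_{non}$ be $AX_0$ plus D6$^k$. Let $AX^k_{det}$ be the version of $AX^k_{non}$ that uses the deterministic rank. These systems work because the lower bound given by the rank is always attained.

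**Theorem 7.** *A table $T$ is the table of an NSCM over $\mathcal S$ that respects $\sigma$ iff $T$ is $\sigma$-coherent and $\rho_\sigma(T)\le k$. The same holds for DSCMs, with $\rho^{det}_\sigma$ in place of $\rho_\sigma$.*

For a given order, the least number of contexts is thus found in one pass over the tree, with no search through models. This leads to the main result.

**Theorem 8.** *Let $\mathcal S$ be any finite signature, with $n$ endogenous variables and $k$ contexts.*

*(a) For the* **smc** *logic of NSCMs over $\mathcal S$, the system $AX^k_{non}$ is sound and complete. If $k\ge2^{n-1}$, so is $AX^*$.*

*(b) For the* **smc** *logic of DSCMs over $\mathcal S$, the system $AX^k_{det}$ is sound and complete. If $k\ge|\mathcal R(\mathcal V)|$, so is $AX^*$.*

*The system $AX^*$ is sound for every $k$.*

In particular, $AX^*$ proves exactly the formulas that hold whatever the exogenous variables are. At the other extreme, the case $k=1$ gives both logics of Beckers's theorem.

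**Corollary 9.** *Over any finite signature, $AX^1_{non}$ is sound and complete for* **scc**, *and $AX^1_{non}$ plus D10(c) is sound and complete for* **swc**.

For binary variables the counting axiom is a pigeonhole principle. Given distinct pairs $(v,B)$ and $(v',B')$, let $W$ be the first variable of $\sigma$ at which they differ, either in value or in membership of $B$ and $B'$. Call the pairs *rivals* if $v_W=v'_W$ or $W\in B\cap B'$.

**Proposition 10.** *If all endogenous variables are binary and $T$ is $\sigma$-coherent, then $\rho_\sigma(T)$ is the largest size of a set of minimal pairs any two of which are rivals.*

### 5.1 Dependence on the Number of Contexts

The valid formulas of **swc** and **scc** do not depend on the exogenous variables. Those of **smc** do, and both thresholds in Theorem 8 are exact.

**Theorem 11.** *Fix $n$ endogenous variables with at least two values each, and let $L_k$ be the set of* **smc**-*valid formulas over NSCMs with $k$ contexts. Then*
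$$L_1\supsetneq L_2\supsetneq\dots\supsetneq L_{2^{n-1}}=L_{2^{n-1}+1}=\cdots.$$
*The same holds over DSCMs with $|\mathcal R(\mathcal V)|$ in place of $2^{n-1}$, and the two chains end in the same logic.*

So **smc** cannot detect nondeterminism when contexts are unlimited. What nondeterminism changes is the number of contexts needed, whose maximum no longer grows with the ranges.

One might hope to replace D6$^k$ by a variant of reversibility that compares $k+1$ interventions, or some other number determined by $n$ and $k$. This is impossible for every intermediate $k$. Call the number of distinct interventions in a formula its *width*. An axiom system has *width at most $d$* if it consists of D0, MP, and formulas of width at most $d$.

**Theorem 12.** *Fix $n$ and $k$, and consider the* **smc** *logics of NSCMs over signatures with $n$ endogenous variables and $k$ contexts. If $k=1$ or $k\ge2^{n-1}$, each has a sound and complete system of width at most $2n$. If $1<k<2^{n-1}$, then for every $d\ge 2$ one of them has no sound and complete system of width less than $d$.*

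### 5.2 Related Work

The axioms of $AX_0$ go back to Galles and Pearl (1998) and Halpern (2000), in the form given by Halpern and Peters (2022). As in Halpern (2000) and Beckers (2025), my completeness proof starts from a maximal consistent set. Those proofs then read the equations off the set. That step is unavailable for **smc**, because the formulas do not say which context is responsible for which possibility. Theorem 7 takes its place.

Barbero (2023, 2024) axiomatizes indeterministic counterfactuals over *teams*, which are arbitrary sets of solutions, and he also treats cyclic and non-total laws. His logic differs from **smc** in two respects that matter here. His formulas can mention and intervene on external variables, so that contexts are not hidden, and strong composition fails in his semantics. As Beckers observes, the semantics of Wysocki (2023) is of the single model kind. I know of no earlier axiomatization of **smc** in $\mathcal L(\mathcal S)$, even over DSCMs.

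The closest results on hidden contexts are probabilistic. Tian, Kang and Pearl (2006) characterize the families of interventional distributions that arise with unmeasured variables, using inclusion–exclusion inequalities. Their alternating sums give the probability that a state violates exactly a given set of equations, and I classify contexts in the same way. Ibeling and Icard (2020) build on that characterization to axiomatize polynomial inequalities between interventional probabilities. Their recursiveness axiom is a disjunction over orders, as D6$^k$ is. On reading a box as "with probability one", their calculus proves the translations of the theorems of $AX^*$. Its proofs pass through arithmetic, however, so it provides no axioms in $\mathcal L(\mathcal S)$. Neither work fixes the number of contexts.

For a prescribed graph, Fraser (2020) decides by enumeration which supports an observational distribution can have, and Zjawin, Wolfe and Spekkens (2021) derive constraints from the cardinality of a hidden variable. In Theorem 7 only the order is prescribed. The construction uses this freedom by making all earlier variables parents.

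## 6. Probabilistic Causal Models

A *probabilistic NSCM* (Beckers, 2025) has a distribution $P_{\mathcal U}$ on contexts and a conditional distribution $P_X$ in place of each $f_X$. I do not assume that it is Markovian. Under the intervention $B\gets v_B$, the state $v$ has probability
$$\sum_u P_{\mathcal U}(u)\prod_{X\in\mathcal V-B}P_X(v_X\mid pa_X).$$
The *support table* of the model consists of the pairs $(v,B)$ for which this number is positive.

**Corollary 13.** *A table $T$ is the support table of a probabilistic NSCM with $k$ contexts iff, for some $\sigma$, it is $\sigma$-coherent and $\rho_\sigma(T)\le k$. Every support table arises with $2^{n-1}$ contexts.*

The least rank over coherent orders is therefore the best lower bound on the size of a hidden confounder that follows from the supports of all interventional distributions.

## 7. Conclusion

All three of Beckers's logics now have sound and complete axiomatizations over every finite signature. The single model logic turns out to be a finite chain of logics, with the single context logic at one end and the logic of unrestricted confounding at the other. The proofs use totality and a single acyclic graph shared by all contexts. They do not cover cyclic models, or models whose order varies with the context.

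## Appendix A

### A.1 Proofs of Theorems

In a table, D3(a) says that $(v,B)\in T$ implies $(v,C)\in T$ for all $C\supseteq B$. A node $(p,B)$ is live iff $(v,B)\in T$ for some state $v$ extending $p$. I use both facts freely.

**Lemma 14.** *If $M$ respects $\sigma$, then $T_M$ is $\sigma$-coherent and satisfies D6$^*$.*

**Proof:** D3(a) holds by the definition of $T_M$. D10(a) holds because, by totality, the equations can be solved one at a time along $\sigma$.

It remains to show $\vec Z\lhd W$ whenever $W=X_{j+1}$ and $\vec Z\subseteq\mathcal V_j$. This gives $\mathrm{Rec}_\sigma$, and it gives D6$^*$ on taking the last member of each set.

Fix a context $u$ and an intervention $\vec X\gets\vec x$ with $W\notin\vec X$. The models $M_{\vec X\gets\vec x}$ and $M_{\vec X\gets\vec x,W\gets w}$ have the same equations for $\mathcal V_j$. Any assignment to $\mathcal V_j$ that solves these equations in context $u$ extends to a solution of either model. This proves (P1).

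For (P2), let $(u,v)$ solve the second model. If $w\in f_W(pa_W)$ at $(u,v)$, then $(u,v)$ also solves the first. Otherwise, extend $v_{\mathcal V_j}$ to a solution $(u,v')$ of the first. The parents of $W$ have the same values in both solutions, so $v'_W\ne w$, while $v'_{\vec Z}=v_{\vec Z}$. ∎

**Lemma 15.** *Let $T$ be $\sigma$-coherent. For either notion of rank, and in the notation of Definitions 5 and 6:*

*(a) A non-leaf $(p,B)$ is live iff $D(p,B)\ne\emptyset$. For each $w$, it is live iff $(pw,B^+)$ is live. Hence all ancestors of a live node are live.*

*(b) Every node of positive rank is live.*

*(c) If $D(p,B)\subseteq\{w\}$, then $b_w=0$.*

**Proof:** (a) The first claim is immediate. For the second, use $\mathcal V_j\lhd W$, where $j$ is the level of the node, with the intervention $B\gets p_B$. If $(p,B)$ is live, then (P1) shows that $(pw,B^+)$ is live. Conversely, suppose that $(v,B^+)\in T$ and $v$ extends $pw$. Either disjunct in (P2) yields a state $v'$ extending $p$ with $(v',B)\in T$.

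(b) The subtree of a node of positive rank contains a minimal pair. That pair is live, so (a) applies.

(c) If $b_w>0$, the subtree of $(pw,B^+)$ contains a minimal pair $(v,C)$. Then $W\in C$ and $(v,C-\{W\})\notin T$. Apply (P2) with $\vec X=C-\{W\}$ set to its values in $v$. The first disjunct is excluded, so there is a pair $(v',C-\{W\})\in T$ such that $v'$ extends $pw'$ for some $w'\ne w$. The node $(pw',B)$ is this pair or an ancestor of it, and so is live. Hence $w'\in D(p,B)$. ∎

**Theorem 7.** *A table $T$ is the table of an NSCM over $\mathcal S$ that respects $\sigma$ iff $T$ is $\sigma$-coherent and $\rho_\sigma(T)\le k$. The same holds for DSCMs, with $\rho^{det}_\sigma$ in place of $\rho_\sigma$.*

**Proof:** I treat the two cases together, so "rank" means deterministic rank in the deterministic case.

In a model respecting $\sigma$, the equations for $\mathcal V_j$ can be evaluated on a context $u$ and an assignment $p$ to $\mathcal V_j$. Let $\mathrm{viol}_u(p)$ be the set of variables in $\mathcal V_j$ whose equations fail, and put
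$$K(p,B)=\{u:\mathrm{viol}_u(p)=B\}.$$
At the root this is the set of all $k$ contexts. Write $f_W(u,p)$ for the set of values allowed for $W=X_{j+1}$. For each $w$, the set $K(p,B)$ is the disjoint union of
$$\begin{aligned}K(pw,B)&=\{u\in K(p,B):w\in f_W(u,p)\},\\ K(pw,B^+)&=\{u\in K(p,B):w\notin f_W(u,p)\}.\end{aligned}\tag{2}$$

**Necessity.** Let $T=T_M$. Coherence is Lemma 14. I show by induction from the leaves that $|K(p,B)|$ is at least the rank of $(p,B)$.

If $(v,B)$ is minimal, some $u$ has $\mathrm{viol}_u(v)\subseteq B$, and minimality forces equality. This settles the leaves.

At any other node, let $N=|K(p,B)|$ and $D=D(p,B)$. By (2) and the induction hypothesis, $a_w+b_w\le N$ for every $w$. If $u\in K(p,B)$ and $w\in f_W(u,p)$, then by totality $pw$ extends to a state $v$ with $\mathrm{viol}_u(v)=B$, so $w\in D$. Thus $f_W(u,p)$ is a nonempty subset of $D$, and $u$ belongs to at most $|D|-1$ of the sets $K(pw,B^+)$ with $w\in D$. When $|D|\ge2$ this gives $\sum_{w\in D}b_w\le(|D|-1)N$. If $M$ is deterministic, the sets $K(pw,B)$ are disjoint, so also $\sum_w a_w\le N$. As $N$ is an integer, it bounds every term in the definition of the rank.

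**Sufficiency.** Let $T$ be $\sigma$-coherent, with rank at most $k$ at the root. Give $X_{j+1}$ the parents $\mathcal U\cup\mathcal V_j$. I define $f_{X_1},\dots,f_{X_n}$ in turn. Once the first $j$ functions are defined, so are the sets $K(p,B)$ of level $j$. I maintain two conditions at that level:

(i) $|K(p,B)|$ is at least the rank of $(p,B)$;

(ii) if $K(p,B)\ne\emptyset$, then $(p,B)$ is live.

At level $0$, (i) is the assumption on the rank and (ii) follows from D10(a).

Suppose that both hold at level $j<n$. For fixed $p$, the sets $K(p,B)$ partition the contexts. So I can define $f_W(u,p)$ separately for each node $(p,B)$ and the contexts $u\in K(p,B)$. By (2), this choice determines the sets $K$ at the children of that node and at no other node of level $j+1$.

Fix the node, and let $N=|K(p,B)|$ and $D=D(p,B)$. If $N=0$, then (i) shows that all its children have rank $0$, and both conditions hold for them.

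Suppose that $N\ge1$. By (ii) and Lemma 15(a), $D\ne\emptyset$. By (i), $a_w+b_w\le N$ for all $w$. Moreover,
$$\sum_{w\in D}(N-b_w)\ge N.\tag{3}$$
For $|D|\ge2$ this follows from (i) and the second term of (1). For $|D|=1$ it follows from Lemma 15(c).

Choose integers $c_w$, for $w\in D$, with
$$a_w\le c_w\le N-b_w\qquad\text{and}\qquad\sum_{w\in D}c_w\ge N.$$
By (3), $c_w=N-b_w$ will do. In the deterministic case, choose them to have sum exactly $N$. This is possible because the lower bounds then sum to at most $N$ and the upper bounds to at least $N$.

Form a list with one block of $c_w$ consecutive copies of $w$ for each $w\in D$. Deal its entries cyclically to the $N$ contexts in $K(p,B)$, and let $f_W(u,p)$ be the set of values that $u$ receives. Every context receives at least one value, and exactly one in the deterministic case. Since $c_w\le N$, the value $w$ goes to exactly $c_w$ contexts. Put $c_w=0$ for $w\notin D$; for these values $a_w=0$ by Lemma 15(b). Then for every $w$,
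$$|K(pw,B)|=c_w\ge a_w,\qquad|K(pw,B^+)|=N-c_w\ge b_w,$$
which is (i) for the children. As for (ii), $K(pw,B)$ is nonempty only if $w\in D$, and every $(pw,B^+)$ is live by Lemma 15(a).

This defines a model $M$ of the required kind. At level $n$, (ii) says that $(v,\mathrm{viol}_u(v))\in T$ for all $u$ and $v$. By D3(a), $T_M\subseteq T$. By (i), every minimal pair of $T$ belongs to $T_M$. For each $(v,C)\in T$ there is a minimal pair $(v,B)$ with $B\subseteq C$, so $T\subseteq T_M$. ∎

**Lemma 16.** *D0, D1, D2, D4, D7 and D8 hold in every table. If $\Gamma$ is a maximal consistent set for a system extending $AX_0$, then the table $T_\Gamma=\{(v,B):\mathrm{Pos}(v,B)\in\Gamma\}$ satisfies exactly the formulas in $\Gamma$.*

**Proof:** The first claim is immediate from Definition 4.

For the second, fix an intervention $B\gets b$, and let $\Delta=\{\varphi:[B\gets b]\varphi\in\Gamma\}$. By D7 and D8, $\Delta$ is closed under propositional consequence. By D1, D2 and D4, every truth assignment to the atoms that satisfies $\Delta$ comes from a state $v$ with $v_B=b$. Let $O$ be the set of states satisfying $\Delta$. Then $\varphi\in\Delta$ iff $\varphi$ holds throughout $O$. Taking $\varphi$ to be $\neg(\mathcal V=v)$ shows that a state $v$ with $v_B=b$ lies in $O$ iff $(v,B)\in T_\Gamma$. So $[B\gets b]\varphi\in\Gamma$ iff $T_\Gamma\models[B\gets b]\varphi$. Maximal consistency extends this to Boolean combinations. ∎

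**Theorem 8.** *For* **smc** *over $\mathcal S$, the systems $AX^k_{non}$ and $AX^k_{det}$ are sound and complete over NSCMs and DSCMs respectively. The system $AX^*$ is always sound. It is complete over NSCMs if $k\ge2^{n-1}$, and over DSCMs if $k\ge|\mathcal R(\mathcal V)|$.*

**Proof:** I begin with completeness. Extend a consistent formula $\psi$ to a maximal consistent set $\Gamma$. By Lemma 16, $T=T_\Gamma$ satisfies $\psi$ and all the axioms. It suffices to find a model with table $T$.

For $AX^k_{non}$ and $AX^k_{det}$, axiom D6$^k$ provides an order for which $T$ is coherent and the relevant rank is at most $k$. Theorem 7 provides the model.

For $AX^*$, apply D6$^*$ to $\mathcal V$ and call the resulting variable $X_n$. Apply it to $\mathcal V-\{X_n\}$ to obtain $X_{n-1}$, and continue. This yields an order $\sigma$ for which $T$ is coherent. By Theorem 7, it remains to prove
$$\rho_\sigma(T)\le2^{n-1},\qquad\rho^{det}_\sigma(T)\le|\mathcal R(\mathcal V)|.\tag{4}$$

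Consider a node $(p,B)$ of level $n-1$. If $w\in D(p,B)$, then $(pw,B)\in T$, so $(pw,B^+)$ is not minimal and $b_w=0$. If $w\notin D(p,B)$, then $a_w=0$. So the node has rank at most $1$. Next, if all children of a node have rank at most $m$, then both terms of (1) are at most $2m$, because $|D|/(|D|-1)\le2$. This proves the first bound.

If all children have deterministic rank at most $m$, then all three terms are at most $|\mathcal R(W)|\,m$. For $|\mathcal R(W)|\ge2$ this follows as before, and for $|\mathcal R(W)|=1$ it follows from Lemma 15(c). This proves the second bound.

For soundness, let $M$ respect $\sigma$. By Lemmas 14 and 16, $T_M$ satisfies the axioms of $AX^*$. By Theorem 7 it satisfies the disjunct for $\sigma$ in the relevant version of D6$^k$. Finally, MP preserves truth. ∎

**Corollary 9.** *$AX^1_{non}$ is sound and complete for* **scc**, *and $AX^1_{non}$ plus D10(c) is sound and complete for* **swc**.

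**Proof:** Substituting $u$ into the equations of $M$ gives a model without exogenous variables. By Theorem 3 it satisfies the same formulas as $(M,u)$. Conversely, any model without exogenous variables becomes a model over $\mathcal S$ on adding exogenous variables without children. So **scc** has the same valid formulas as **smc** with one context, and Theorem 8 applies.

A setting $(M,u,v)$ satisfies the same formulas as $(M^{(u,v)},u)$. By induction along an order, $v$ is the only state solving $M^{(u,v)}$ in context $u$. So $AX^1_{non}$ and D10(c) are sound for **swc**.

For completeness, let $\Gamma$ be maximal consistent for the extended system. By Lemma 16 and Theorem 7, $T_\Gamma$ is the table of a model without exogenous variables. By D10(c), this model has a single solution $v$. Each $f_X$ is a singleton at the parent values in $v$, since a second value would extend to a second solution. The model therefore equals its actualized refinement. After adding childless exogenous variables, $\Gamma$ holds at $(M,u,v)$ for any $u$. ∎

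**Proposition 10.** *If all endogenous variables are binary and $T$ is $\sigma$-coherent, then $\rho_\sigma(T)$ is the largest size of a set of minimal pairs any two of which are rivals.*

**Proof:** Arrange the children of a node $(p,B)$ in the sequence
$$(p0,B),\quad(p0,B^+),\quad(p1,B^+),\quad(p1,B).$$
Leaves in the subtrees of two different children are rivals iff these children are adjacent in the sequence. The largest size of a set of rival minimal pairs in a subtree thus obeys the recursion $\max\{a_0+b_0,\ b_0+b_1,\ b_1+a_1\}$, and agrees with the rank at the leaves. If $|D(p,B)|=2$, this is (1). Otherwise $b_0=0$ or $b_1=0$ by Lemma 15(c), so the middle term is redundant and we again obtain (1). ∎

Theorems 11 and 12 use one family of tables. Let $n\ge2$, fix $\sigma$, and suppose that $0,1\in\mathcal R(X_n)$. For each $p\in\mathcal R(\mathcal V_j)$ with $j\le n-2$, choose a set $A(p)\subseteq\mathcal R(X_{j+1})$ with at least two elements. For $p\in\mathcal R(\mathcal V_{n-1})$, put $A(p)=\{0\}$. These sets are the equations of a model $M_0$ with one context. Write $\mathrm{viol}_0$ for its violation sets, and call $p$ *regular* if $\mathrm{viol}_0(p)=\emptyset$. For a set $E$ of regular assignments to $\mathcal V_{n-1}$, put
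$$T_E=T_{M_0}\cup\{(e1,\mathcal V_{n-1}):e\in E\}.$$
For regular $p$ of level $n-1$, let $g(p)$ be $1$ if $p\in E$ and $0$ otherwise. For regular $p$ of level $1,\dots,n-2$, let
$$g(p)=\max\left\{\max_{w\in A(p)}g(pw),\ \left\lceil\frac{\sum_{w\in A(p)}g(pw)}{|A(p)|-1}\right\rceil\right\}.$$

**Lemma 17.** *The table $T_E$ is $\sigma$-coherent, and*
$$\rho_\sigma(T_E)=\max\left\{1+\max_{w\in A(\varepsilon)}g(w),\ \left\lceil\frac{\sum_{w\in A(\varepsilon)}g(w)}{|A(\varepsilon)|-1}\right\rceil\right\}.$$
*In particular, if $A(\varepsilon)=\{0,1\}$ and $g(0),g(1)\ge1$, then $\rho_\sigma(T_E)=g(0)+g(1)$. If $E\ne\emptyset$, every order for which $T_E$ is coherent ends with $X_n$.*

**Proof:** Add to $M_0$ one context for each $e\in E$. Its equations are those of $M_0$ with two changes. At every proper prefix $p$ of $e$, the next value of $e$ is removed from $A(p)$. At $e$ itself, both $0$ and $1$ are allowed. In this context the violation set of $e1$ is $\mathcal V_{n-1}$, and that of any other state $v$ contains $\mathrm{viol}_0(v)$. The resulting model has table $T_E$, which is therefore $\sigma$-coherent.

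The minimal pairs of $T_E$ are the *old* pairs $(v,\mathrm{viol}_0(v))$ and the *new* pairs $(e1,\mathcal V_{n-1})$. The ancestors of old pairs have the form $(p,\mathrm{viol}_0(p))$. The ancestors of new pairs have the form $(p,\mathcal V_j)$, with $p$ regular of level $j\le n-1$. Only the root has both forms. Also, if $\mathrm{viol}_0(p)\subseteq B$, then $D(p,B)=A(p)$, except when $p\in E$ and $B=\mathcal V_{n-1}$.

Every non-root node $(p,\mathrm{viol}_0(p))$ has rank $1$. Indeed, by induction from the leaves, $(a_w,b_w)$ is $(1,0)$ for $w\in A(p)$ and $(0,1)$ for $w\notin A(p)$.

Every non-root node $(p,\mathcal V_j)$ of the second form has rank $g(p)$. At level $n-1$, its only child that can be minimal is $(p1,\mathcal V_{n-1})$, and this is minimal iff $p\in E$. At earlier levels, only the children $(pw,\mathcal V_{j+1})$ with $w\in A(p)$ can have positive rank, so (1) is the recursion for $g$.

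At the root, $(a_w,b_w)$ is $(1,g(w))$ for $w\in A(\varepsilon)$ and $(0,1)$ otherwise. This gives the formula.

Finally, let $e\in E$, and suppose that a coherent order ends with $Y\ne X_n$. Apply (P2) for $(\mathcal V-\{Y\})\lhd Y$ to the pair $(e1,\mathcal V_{n-1})$. It gives a pair $(v',\mathcal V_{n-1}-\{Y\})\in T_E$ with $v'_{X_n}=1$. But $T_E$ contains no such pair. ∎

For any table $T$, let $\delta_T$ be the conjunction of $\mathrm{Pos}(v,B)$ for $(v,B)\in T$ and $\neg\mathrm{Pos}(v,B)$ for $(v,B)\notin T$. Then $T$ is the only table that satisfies $\delta_T$.

**Theorem 11.** *If each endogenous variable has at least two values, the* **smc** *logics decrease strictly with $k$ up to $k=2^{n-1}$ for NSCMs, and up to $k=|\mathcal R(\mathcal V)|$ for DSCMs. From there on they all coincide.*

**Proof:** By Theorem 7, a table that arises with $k$ contexts arises with $k+1$, which gives the inclusions. By Theorem 8, from the stated thresholds on, the valid formulas are the theorems of $AX^*$. For strictness it suffices to find, for each $m$ from $2$ up to the threshold, a table $T$ that needs exactly $m$ contexts. Then $\neg\delta_T$ is valid with $m-1$ contexts but not with $m$.

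For NSCMs, let $2\le m\le2^{n-1}$. Name two values of each variable $0$ and $1$, and put $A(p)=\{0,1\}$ at all levels up to $n-2$. Choose $E\subseteq\{0,1\}^{n-1}$ of size $m$, containing both constant assignments. Then $g(p)$ is the number of members of $E$ that extend $p$. Both $g(0)$ and $g(1)$ are positive, so $\rho_\sigma(T_E)=m$ by Lemma 17. The same computation applies to every order ending with $X_n$, and no other order is coherent. By Theorem 7, $T_E$ needs exactly $m$ contexts.

For DSCMs, let $2\le m\le|\mathcal R(\mathcal V)|$, and take a model whose $m$ contexts determine $m$ different states. No DSCM with fewer contexts has $m$ possible states under the empty intervention. ∎

**Theorem 12.** *If $k=1$ or $k\ge2^{n-1}$, the* **smc** *logic of NSCMs has a sound and complete system of width at most $2n$. If $1<k<2^{n-1}$ and $d\ge2$, the ranges can be chosen so that it has none of width less than $d$.*

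**Proof:** Suppose that $k\ge2^{n-1}$. Apart from D0, the axioms of $AX_0$ have width at most $2$. An instance of D6$^*$ is a disjunction of at most $n$ conjunctions of formulas of width $2$. By distributivity it is equivalent to a conjunction of formulas of width at most $2n$, which can be taken as separate axioms.

The remaining case of the first claim is $k=1$ and $n\ge2$. Here the logic is **scc**, for which $AX^{scc}_{non}$ is sound and complete by Theorem 6 of Beckers (2025). Its axioms D3(b) and D5 have width at most $3$. The instances of D6 for cycles without repeated variables imply the others. Each of these is equivalent to a conjunction of formulas of width at most $2n$, again by distributivity.

Now let $1<k<2^{n-1}$, so that $n\ge3$, and let $d\ge2$. Take the ranges
$$\mathcal R(X_1)=\dots=\mathcal R(X_{n-2})=\{0,1,\sharp\},\qquad\mathcal R(X_{n-1})=\{1,\dots,d,\sharp\},\qquad\mathcal R(X_n)=\{0,1\}.$$
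For $p$ of level $j\le n-2$, let $A(p)$ be $\mathcal R(X_{j+1})$ if $p$ ends in $\sharp$, and $\mathcal R(X_{j+1})-\{\sharp\}$ otherwise. Up to level $n-1$, the regular assignments are those without $\sharp$. For $1\le j\le n-2$,
$$T_E\models\langle X_j\gets\sharp\rangle(X_{j+1}=\sharp)\ \wedge\ [\,](X_{j+1}\ne\sharp).$$
By (P2), $X_{j+1}$ cannot precede $X_j$ in a coherent order. With Lemma 17, this shows that $\sigma$ is the only coherent order when $E\ne\emptyset$.

For $q\in\{0,1\}^{n-2}$, the value $g(q)$ is $0$ if $E$ contains none of the $d$ regular extensions of $q$, it is $2$ if $E$ contains them all, and it is $1$ otherwise. For shorter nonempty regular $p$ we have $g(p)=g(p0)+g(p1)$. There are $2^{n-3}$ strings $q$ starting with each bit, and $3\le k+1\le2^{n-1}$. Writing $q_0$ for the all-zero string of length $n-2$, we can therefore choose $E$ so that
$$g(q_0)=2,\qquad g(0)=\left\lceil\tfrac{k+1}2\right\rceil\ge2,\qquad g(1)=\left\lfloor\tfrac{k+1}2\right\rfloor\ge1.$$
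By Lemma 17, $\rho_\sigma(T_E)=k+1$. By Theorem 7, $\neg\delta_{T_E}$ is valid with $k$ contexts.

Let $e_1,\dots,e_d\in E$ be the extensions of $q_0$. Removing any one of them from $E$ lowers $g(0)$ by exactly one and leaves it positive. So each $T_{E-\{e_i\}}$ has rank $k$ and is the table of a model with $k$ contexts. It differs from $T_E$ only under the intervention $\mathcal V_{n-1}\gets e_i$.

A valid formula of width less than $d$ omits one of these $d$ interventions, say the $i$th. It holds in $T_{E-\{e_i\}}$, and hence in $T_E$. Since D0 holds in $T_E$ and MP preserves truth there, every theorem of a sound system of width less than $d$ holds in $T_E$. Such a system cannot prove the valid formula $\neg\delta_{T_E}$. ∎

**Corollary 13.** *A table $T$ is the support table of a probabilistic NSCM with $k$ contexts iff, for some $\sigma$, it is $\sigma$-coherent and $\rho_\sigma(T)\le k$. Every support table arises with $2^{n-1}$ contexts.*

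**Proof:** Given a probabilistic model, take its contexts of positive probability as the values of a single exogenous variable, and let $f_X(pa_X)$ be the support of $P_X(\cdot\mid pa_X)$. This is an NSCM with at most $k$ contexts, and its table is the support table of the given model. Conversely, given an NSCM, put the uniform distribution on its contexts and on each set $f_X(pa_X)$. The support table of the result is the table of the NSCM. Both claims now follow from Theorem 7 and (4). ∎
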